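# The Price of Not Knowing the Loss: Nearly Tight Information Bounds for Universal Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin and Tishby bound the expected loss of a co-clustering by its empirical loss plus a penalty for the mutual information between the clusters and the row and column identities. Their loss function is given in advance. We ask how much more information a single co-clustering needs in order to serve every loss. Let the labels take $k$ values, and let the losses be bounded and offer $a\ge k+1$ actions, with $k$ and $a$ fixed. The goal is to come within $\varepsilon$, on every loss, of the best co-clustering with information $I\ge 2\ln(2k+2)$. In the worst case over distributions and matrix sizes, the information needed is $I\varepsilon^{-(1-1/k)}$, up to a factor polylogarithmic in $1/\varepsilon$. For binary labels it is $\Theta(I\varepsilon^{-1/2})$. We also prove the following.

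- The upper bound applies to any class of finite-valued hypotheses. For fixed $k$ and $a$, an omnipredictor needs to depend on only $\tilde O(\varepsilon^{-(1-1/k)})$ of them, where the usual increment argument uses $O(\varepsilon^{-2})$.
- With $\kappa$ observations per row of a large square matrix, the best worst-case excess loss that the Seldin–Tishby bound certifies for one co-clustering on all these losses is $\tilde\Theta(\kappa^{-k/(3k-1)})$. For a known loss it is $O(\kappa^{-1/2})$.
- Choosing the co-clustering by the logarithmic loss can cost $\Omega(\varepsilon^{-2})$ information for binary labels, however the trade-off is tuned.

## 1. Introduction

A clustering is often computed once and then used for several purposes. Suppose that viewers and movies are grouped on the basis of their ratings. One user of the groups wants to predict the number of stars. Another wants to avoid recommending a movie that will receive one star, and a third wants to find the movies that will receive five. They share the data and differ only in their losses. Each could have a co-clustering of their own, but it would be convenient to build one for all of them.

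Seldin and Tishby (2010) argue that a clustering has to be judged by the task it serves. For a given loss they derive a PAC-Bayesian bound that trades empirical performance against the information kept by the clusters. They also warn that learning structure without reference to a task must fail in general. A natural way to strengthen their result would be to show that one co-clustering, of comparable information, performs well for all losses on the labels. We determine how far this is possible.

When a single variable $X$ is clustered, the problem is easy. Rounding the distribution $p(Y|X)$ to a grid gives a clustering with $O(k\ln(1/\varepsilon))$ nats that is within $\varepsilon$ of optimal for every loss. In a matrix this is not available, because the cluster of a row may not depend on the column. One can instead keep refining the co-clustering for as long as some loss benefits by $\varepsilon$. This familiar argument stops after $O(\varepsilon^{-2})$ refinements.

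We show that for $k$ labels, and a fixed number of actions greater than $k$, the correct exponent is $1-1/k$. The lower bound is an explicit example. Each of its losses is minimized exactly by a hard co-clustering with a constant number of clusters. Yet every soft co-clustering that serves all of them keeps $\Omega(\varepsilon^{-(1-1/k)})$ nats, and so has exponentially many clusters. The upper bound shows that no distribution is worse by more than logarithmic factors.

Section 2 proves a sparsification theorem for sums of convex functions, which is the main tool. Section 3 proves the upper and lower bounds. Section 4 draws the consequences for the PAC-Bayesian bound and for the logarithmic loss. Related work and open questions are discussed in sections 5 and 6.

## 2. Sparsification of Sums of Convex Functions

The benefit of refining a partition is the Jensen gap of a convex function determined by the loss. This section shows that a large family of convex functions, apart from a few exceptions, splits into parts none of which has much more than its share of any Jensen gap.

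### 2.1 Second Differences and Jensen Gaps

Let $\|\cdot\|$ be the $\ell_1$ norm on $\mathbb R^D$ and $B$ its unit ball. Constants in $O(\cdot)$ depend only on $D$. For a function $\phi$ and a finitely supported distribution $\nu$ on $B$, define

$$\Delta\phi(x,u)=\phi(x+u)+\phi(x-u)-2\phi(x),\qquad J\phi(\nu)=\mathbb E_{v\sim\nu}\phi(v)-\phi(\mathbb E_{v\sim\nu}v).$$

Both are linear in $\phi$ and nonnegative for convex $\phi$. If $\phi$ is convex and 1-Lipschitz, then $\Delta\phi$ is 4-Lipschitz in $x$. As a function of $u$ it is convex, even, 2-Lipschitz and zero at the origin. Put $\mathcal P=\{(x,u):x\pm u\in B\}\subseteq B\times B$.

### 2.2 The Partition Theorem

**Theorem 1 (Partition theorem)** *Let $\phi_j$, $j\in W$, be $n\ge1$ convex 1-Lipschitz functions on $\mathbb R^D$, and write $\Phi_A=\sum_{j\in A}\phi_j$. Let $r\ge1$ be an integer, $0<\rho\le1$, and $\Lambda=\ln(enr/\rho)$. Then $W$ can be split into sets $E,A_1,\dots,A_r$ with*

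$$|E|=O(r\rho^{-D}\Lambda^3),\qquad |A_s|\le 2n/r+O(\Lambda),$$

*such that for all $s$ and all $\nu$ simultaneously*

$$J\Phi_{A_s}(\nu)\le \frac3r\,J\Phi_W(\nu)+O(\rho\Lambda^2). \tag{1}$$

**Remarks:**

1. The exceptional set and the additive error depend on $n$ only through $\Lambda$.
2. Exceptions are unavoidable. If one function has a kink and the others are affine, the part containing that function has the whole gap.

The proof has three steps. We show that most functions have small second differences relative to the sum. We then split these functions at random. Finally we pass from second differences to Jensen gaps.

### 2.3 Most Functions Are Dominated by the Sum

**Lemma 2** *In the setting of Theorem 1, for every $\lambda>0$ there is a set $E\subseteq W$ of size $O(\rho^{-D}\Lambda/\lambda)$ such that for all $j\notin E$ and $(x,u)\in\mathcal P$*

$$\Delta\phi_j(x,u)\le c_1\Lambda\big(\lambda\,\Delta\Phi_W(x,u)+\rho\big), \tag{2}$$

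*where $c_1$ depends only on $D$.*

**Proof** We first find $E$ such that for $j\notin E$ and all $x,u\in B$

$$\Delta\phi_j(x,u)\le 2\lambda\,\Delta\Phi_W(x,Du)+9\rho. \tag{3}$$

Take a $\rho$-net of $B$ with at most $(3/\rho)^D$ points. For a net point $z$ put $\psi_j(u)=(\Delta\phi_j(z,u)-4\rho)_+$ and $\Psi=\sum_{j\in W}\psi_j$. Each $\psi_j$ is convex, even and zero at the origin. Whenever $\|x-z\|\le\rho$,

$$\psi_j(u)\le\Delta\phi_j(x,u)\le\psi_j(u)+8\rho\qquad\text{for all }u\in\mathbb R^D. \tag{4}$$

Consider the levels $t=2^i\rho$ for $0\le i\le\lceil\log_2(2/\rho)\rceil$. The set $K_t=\{u\in B:\lambda\Psi(Du)\le t\}$ is compact and has nonempty interior. Choose $u_1,\dots,u_D\in K_t$ maximizing $|\det(u_1,\dots,u_D)|$. By Cramer's rule, every $u\in K_t$ equals $\sum_i\theta_iu_i$ with all $|\theta_i|\le1$.

Put $j$ into $E$ if $\psi_j(Du_i)>t$ for some net point, some level and some $i$. Since $\Psi(Du_i)\le t/\lambda$, each such triple contributes at most $1/\lambda$ indices. This gives the bound on $|E|$.

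For $j\notin E$ and $u\in K_t$, convexity and evenness give

$$\psi_j(u)\le\frac1D\sum_i\psi_j(D\theta_iu_i)\le\frac1D\sum_i\psi_j(Du_i)\le t.$$

Given $u\in B$, use the smallest level $t\ge\lambda\Psi(Du)$ to get $\psi_j(u)\le\rho+2\lambda\Psi(Du)$. If there is no such level, the same inequality holds because $\psi_j(u)\le2<\lambda\Psi(Du)$. Together with (4) this proves (3).

It remains to remove the dilation by $D$. Fix $(x,u)\in\mathcal P$. For a convex $\phi$, let $\mu_\phi$ be the second derivative of $s\mapsto\phi(x+su)$. It is a nonnegative measure, and for $w\ge0$

$$\Delta\phi(x+zu,wu)=\int(w-|s-z|)_+\,\mu_\phi(ds). \tag{5}$$

The total mass of $\mu_{\phi_j}$ is at most 2.

Let $\gamma=1-1/(2D)$, $z_i=1-\gamma^i$ and $w_i=\gamma^i/D$. Let $i_0=O(\Lambda)$ be the least nonnegative integer with $\gamma^{i_0}\le\rho$. For $s\in[z_i,z_{i+1}]$ we have $w_i-|s-z_i|\ge w_i/2\ge(1-s)/(2D)$. Hence for all real $s$

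$$(1-|s|)_+\le\rho+2D\sum_{i<i_0}\sum_{\pm}(w_i-|s\mp z_i|)_+ .$$

Integrating against $\mu_{\phi_j}$ gives

$$\Delta\phi_j(x,u)\le2\rho+2D\sum_{i<i_0}\sum_\pm\Delta\phi_j(x\pm z_iu,w_iu).$$

Apply (3) to each term. Since $Dw_i=1-z_i$, we have $(Dw_i-|s\mp z_i|)_+\le(1-|s|)_+$. By (5) this gives $\Delta\Phi_W(x\pm z_iu,Dw_iu)\le\Delta\Phi_W(x,u)$, and (2) follows. ∎

### 2.4 From Midpoints to Jensen Gaps

The next lemma is classical (Hyers and Ulam, 1952; Ng and Nikodem, 1993). We include its short proof.

**Lemma 3** *If $F$ is continuous on $B$, $\tau\ge0$, and $\Delta F\ge-\tau$ on $\mathcal P$, then $JF(\nu)\ge-(D+1)\tau$ for all $\nu$.*

**Proof** For $v,w\in B$ let $G(t)=F((1-t)v+tw)-(1-t)F(v)-tF(w)$, and let $t^*$ maximize $G$ on $[0,1]$. By symmetry assume $t^*\le1/2$. Then $2G(t^*)\le G(0)+G(2t^*)+\tau\le G(t^*)+\tau$, so $G\le\tau$.

By induction, $JF(\nu)\ge-(i-1)\tau$ when $\nu$ has $i$ atoms. Carathéodory's theorem, applied to the points $(v,F(v))\in\mathbb R^{D+1}$, reduces any $\nu$ to at most $D+2$ atoms without changing $JF(\nu)$. ∎

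### 2.5 Proof of the Partition Theorem

**Proof of Theorem 1** Choose $\mathcal P_0\subseteq\mathcal P$ of size $O((n/\rho)^{2D})$ that approximates every pair in $\mathcal P$ within $\rho/n$ in both coordinates. Choose $c_2$, depending only on $D$, so that $t=c_2\Lambda$ satisfies $r(|\mathcal P_0|+1)e^{-t}<1$. Apply Lemma 2 with $\lambda=1/(c_1c_2r\Lambda^2)$, which gives the required size of $E$. Assign each remaining index to one of $A_1,\dots,A_r$, independently and uniformly.

For independent $Z_j\in[0,M]$, the inequality $\mathbb Ee^{Z_j/M}\le e^{2\mathbb EZ_j/M}$ and Markov's inequality give

$$P\Big\{\sum Z_j>2\,\mathbb E\sum Z_j+Mt\Big\}\le e^{-t}.$$

Apply this to $|A_s|$ with $M=1$. Apply it also to $\Delta\Phi_{A_s}(x,u)$ for each $(x,u)\in\mathcal P_0$, with $M$ equal to the right-hand side of (2). By a union bound, some assignment satisfies $|A_s|\le2n/r+t$ and

$$\Delta\Phi_{A_s}(x,u)\le\frac3r\,\Delta\Phi_W(x,u)+c_1c_2\rho\Lambda^2$$

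for all $s$ and all $(x,u)\in\mathcal P_0$. Moving to a nearby pair changes each $\Delta\phi_j$ by at most $6\rho/n$. So the inequality holds on all of $\mathcal P$ with an extra $O(\rho)$. Lemma 3, applied to $F=\frac3r\Phi_W-\Phi_{A_s}$, gives (1). ∎

## 3. Analysis of Universal Co-clustering

### 3.1 Definitions and Main Theorems

Let $p(X_1,X_2,Y)$ be a distribution over the rows, the columns and the labels $Y\in\{1,\dots,k\}$ of a finite matrix, with $k\ge2$. A *co-clustering* $q$ is a pair of conditional distributions $q(C_1|X_1)$, $q(C_2|X_2)$ over finite sets of clusters. Its *information* is

$$\bar I(q)=\bar I(X_1;C_1)+\bar I(X_2;C_2).$$

As in Seldin and Tishby (2010), each term is computed with $X_i$ uniform. We write $\mathcal H_m$ for the class of hard co-clusterings with at most $m$ clusters on each side.

A *task* is a loss $l(y,\alpha)\in[0,1]$, where $\alpha$ ranges over a finite set of actions. Put

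$$L_l(q)=\min_f\mathbb E\,l(Y,f(C_1,C_2)),\qquad L_l(\mathcal H)=\inf_{h\in\mathcal H}L_l(h).$$

The *Bayes loss* is the least expected loss of a function of $(X_1,X_2)$. We call $q$ *$(\varepsilon,a)$-universal* for a class $\mathcal H$ if $L_l(q)\le L_l(\mathcal H)+\varepsilon$ for every task with at most $a$ actions. The clusters of $q$ are common to all tasks. Only the actions assigned to the cells may change.

The *join* of $h_1,\dots,h_T$ draws their clusters independently given $(X_1,X_2)$ and records all of them. For hard co-clusterings this is the common refinement. Adding a member to a join cannot increase any $L_l$. By subadditivity of entropy, the join has information at most $\sum_j\bar I(h_j)$.

From now on $D=k-1$, so hidden constants depend only on $k$ unless stated otherwise.

**Theorem 4 (Upper bound)** *For every $p$, every nonempty class $\mathcal H$, every $a\ge2$ and every $0<\varepsilon\le1$, some join of*

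$$O\big(a\,\varepsilon^{-(1-1/k)}\ln^6(e/\varepsilon)\big)$$

*members of $\mathcal H$ is $(\varepsilon,a)$-universal for $\mathcal H$. For $k=2$, a join of at most $\lceil2/\sqrt\varepsilon\rceil$ members works for all $a$ at once.*

**Theorem 5 (Lower bound)** *Let $m\ge2k+2$, $0<\varepsilon\le1/(16k)$ and $g=\lfloor(16k\varepsilon)^{-1/k}\rfloor$. There are a distribution $p$ with uniform row and column marginals and $g^{k-1}$ tasks, with values in $[0,1/2]$ and $k+1$ actions (two if $k=2$), such that:*

1. *For each task, a member of $\mathcal H_m$ attains the Bayes loss.*
2. *Every co-clustering that is within $\varepsilon$ of the Bayes loss on all these tasks satisfies*
$$\bar I(X_1;C_1)\ge\tfrac18\,g^{k-1}\lfloor\log_2m\rfloor.$$

Let $\Pi_{k,a}(\varepsilon,I)$ be the infimum of $\bar I(q)$ over the co-clusterings that are $(\varepsilon,a)$-universal for $\{h:\bar I(h)\le I\}$, in the worst case over $p$ and the matrix size.

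**Corollary 6** *For $a\ge k+1$, $I\ge2\ln(2k+2)$ and $0<\varepsilon\le1/(16k)$,*

$$\Omega\big(I\varepsilon^{-(1-1/k)}\big)\le\Pi_{k,a}(\varepsilon,I)\le O\big(aI\varepsilon^{-(1-1/k)}\ln^6(1/\varepsilon)\big).$$

*In the same range of $I$ and $\varepsilon$, $\Pi_{2,a}(\varepsilon,I)=\Theta(I\varepsilon^{-1/2})$ uniformly in $a\ge2$.*

**Proof** The upper bounds follow from Theorem 4 and subadditivity. For the lower bounds use Theorem 5 with $m=\lfloor e^{I/2}\rfloor$. Members of $\mathcal H_m$ have information at most $2\ln m\le I$, and $\lfloor\log_2m\rfloor=\Omega(I)$. ∎

**Remarks:**

- The proof of Theorem 4 does not use the matrix structure. It applies to tensors, and to any class of finite-valued hypotheses. The conditional distribution of $Y$ given the selected hypotheses is an omnipredictor in the sense of Gopalan et al. (2022) for the tasks in question.
- Since $\bar I(X_1;C_1)$ is at most the logarithm of the number of row clusters, Theorem 5 forces $m^{\Omega(\varepsilon^{-(1-1/k)})}$ clusters. It also forces $\Omega(\varepsilon^{-(1-1/k)})$ members in any universal join from $\mathcal H_m$.
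- The matrix in Theorem 5 is exponentially large. This is necessary, because the partition into single rows and columns is universal and its information is the logarithm of the number of entries.

**Discussion:** The exponent has a geometric meaning. Place $g^{k-1}$ groups of columns on a grid in the simplex of label distributions, and let the rows perturb each group by about $1/g$. A task whose decision boundaries cut exactly one group gains about $g^{-k}$ from knowing that perturbation. So accuracy $\varepsilon\approx g^{-k}$ forces us to store $g^{k-1}\approx\varepsilon^{-(1-1/k)}$ perturbations. In the upper bound, the same grid appears as the $\rho^{-D}$ exceptions of Theorem 1.

### 3.2 Irredundant Lists

Identify a distribution over labels with the vector $v\in B$ of its first $D$ probabilities. For a task $l$, define on $\mathbb R^D$

$$\phi_l(v)=-\min_\alpha\Big[l(k,\alpha)+\sum_{y\le D}v_y\big(l(y,\alpha)-l(k,\alpha)\big)\Big].$$

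This function is convex and 1-Lipschitz. If $\eta_q$ is the conditional distribution of $Y$ given the clusters of $q$, then $L_l(q)=-\mathbb E\phi_l(\eta_q)$.

For a list $h_1,\dots,h_T$ and $S\subseteq[T]$, let $h_S$ be the join of the members indexed by $S$, and write $\eta_S=\eta_{h_S}$. The empty join has a single cell. Call the list *$\varepsilon$-irredundant* if there are tasks $l_1,\dots,l_T$ with

$$L_{l_j}(h_{[T]\setminus\{j\}})\ge L_{l_j}(h_j)+\varepsilon\qquad\text{for every }j.$$

Thus each member alone beats all the others together on some task.

**Lemma 7** *For $0<\varepsilon\le1$, an $\varepsilon$-irredundant list has length $O(\varepsilon^{-(1-1/k)}\ln^5(e/\varepsilon))$, whatever the numbers of actions.*

**Proof** Write $\phi_j=\phi_{l_j}$ and $R_j(S)=L_{l_j}(h_S)-L_{l_j}(h_j)$. Then

$$\varepsilon\le R_j(S)\le1\ \text{ if }j\notin S,\qquad R_j(S)\le0\ \text{ if }j\in S. \tag{6}$$

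For $S\subseteq S'$, let $\nu$ be the conditional law of $\eta_{S'}$ given the clusters of $h_S$. Its mean is $\eta_S$, so

$$R_j(S)-R_j(S')=\mathbb E\,J\phi_j(\nu). \tag{7}$$

We first obtain a crude bound. By (6) and the Lipschitz property, $\mathbb E\|\eta_{[j]}-\eta_{[j-1]}\|\ge\varepsilon$. Each of these martingale increments therefore has expected squared Euclidean norm at least $\varepsilon^2/D$. The increments are orthogonal, so $T\le D/\varepsilon^2$.

Put
$$\ell=\ln(e/\varepsilon),\qquad \rho=\varepsilon^{1/k},\qquad t=\lceil7\ln(4/\varepsilon)\rceil,\qquad r=8t.$$
We maintain disjoint sets $S,W\subseteq[T]$ and the potential $G=\sum_{j\in W}R_j(S)$. Initially $S=\emptyset$, $W=[T]$ and $G\le T$. We perform $t$ rounds, doing nothing if $W$ is empty.

In each round apply Theorem 1 to $(\phi_j)_{j\in W}$. By the crude bound $\Lambda=O(\ell)$, so the additive error in (1) is at most some $\tau=O(\rho\ell^2)$. Let $G'=\sum_{j\in W\setminus E}R_j(S)$, and choose a part $A$ with $\sum_{j\in A}R_j(S)\ge G'/r$. Set

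$$S^+=S\cup A,\qquad W^+=W\setminus(E\cup A),\qquad d_j=R_j(S)-R_j(S^+)\ge0.$$

By (1) and (7), $\sum_Ad_j\le\frac3r\sum_Wd_j+\tau$. By (6), $d_j\ge R_j(S)$ for $j\in A$. Since $r\ge6$, we obtain

$$G'\le r\sum_{j\in A}d_j\le6\sum_{j\in W\setminus A}d_j+2r\tau. \tag{8}$$

The new potential $G^+$ satisfies

$$G-G^+=\sum_{j\in E\cup A}R_j(S)+\sum_{j\in W^+}d_j.$$

This is at least $G-G'$. It is also at least $\sum_{W\setminus A}d_j$, because $d_j\le R_j(S)$ for $j\in E$. Hence (8) gives $G\le7(G-G^+)+2r\tau$, that is,

$$G^+\le\tfrac67G+\tfrac27r\tau.$$

After $t$ rounds,

$$\varepsilon|W|\le G\le(6/7)^tT+2r\tau\le\varepsilon T/4+O(\rho\ell^3).$$

On the other hand, the number of indices removed from $W$ is at most

$$t\big(2T/r+O(r\rho^{-D}\ell^3)\big)=T/4+O(\rho^{-D}\ell^5).$$

Together these give $T/2=O(\rho^{-D}\ell^5+\rho\ell^3/\varepsilon)$. Finally, $\rho^{-D}=\rho/\varepsilon=\varepsilon^{-(1-1/k)}$. ∎

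**Proof of Theorem 4** Put $\varepsilon'=\varepsilon/3$, and let the integer $T_0\ge1$ be the bound of Lemma 7 for $\varepsilon'$. Let $\mathcal L$ be the set of tasks with $a$ actions whose values are multiples of $\varepsilon'$. Then $\ln|\mathcal L|=O(a\ln(e/\varepsilon))$.

For $l\in\mathcal L$ choose $h_l\in\mathcal H$ with $L_l(h_l)\le L_l(\mathcal H)+\varepsilon'$. Say that a list *serves* $l$ if its join $q$ satisfies $L_l(q)<L_l(h_l)+\varepsilon'$. Extending a list preserves this property.

Draw $2T_0$ tasks independently and uniformly from those not yet served, and consider their co-clusterings $h_l$. Look at the positions whose task is not served by the other $2T_0-1$ co-clusterings. They form an $\varepsilon'$-irredundant list, so there are at most $T_0$ of them. By symmetry, the last task is served by the preceding co-clusterings with probability at least $1/2$. Hence some list of $2T_0-1$ members serves at least half of the remaining tasks.

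After at most $1+\log_2|\mathcal L|$ repetitions, the combined list serves all of $\mathcal L$. Any task with at most $a$ actions can be padded with repeated actions and rounded down to a member of $\mathcal L$. This lowers each expected loss by between 0 and $\varepsilon'$. The total excess is therefore at most $3\varepsilon'=\varepsilon$.

The sharper statement for $k=2$ is proved in appendix A. ∎

### 3.3 The Lower Bound Construction

We use a standard consequence of Fano's inequality. Suppose $x_1,\dots,x_t$ are independent uniform signs, and that they can be guessed from $C$ with error probabilities $e_i\le 1/2$ whose average is at most $1/4$. With $H_b$ the binary entropy,

$$I(x;C)\ge\sum_iI(x_i;C)\ge\sum_i\big(\ln2-H_b(e_i)\big)\ge t\big(\ln2-H_b(\tfrac14)\big)\ge t/8. \tag{9}$$

**Proof of Theorem 5** Put $b=\lfloor\log_2m\rfloor$, $s=1/(kg)$ and $Z=\{1,\dots,g\}^D$.

*The distribution.* The columns are the pairs $(z,i)\in Z\times[b]$. The rows are the sign vectors $x\in\{\pm1\}^{Z\times[b]}$. Row and column are independent and uniform, and for $y\le D$

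$$p(Y=y\mid x,(z,i))=s\big(z_y+\tfrac12x_{z,i}\mathbf 1[y=1]\big).$$

These numbers are positive and sum to at most $s(Dg+\frac12)<1$. Label $k$ takes the remaining probability.

*The tasks.* Fix $w\in Z$. For a label distribution $v$ put $\xi_y=v_y/s-w_y$ for $y\le D$. Introduce $k+1$ actions with affine scores

$$u_+=\xi_1,\qquad u_-=-\xi_1,\qquad u_y=\xi_y-\tfrac12\ \ (2\le y\le D),\qquad u_0=-\sum_{y=2}^D\xi_y-\tfrac12 .$$

Define $l_w(y,\alpha)=(1-su_\alpha)/4$, with $u_\alpha$ evaluated at the point mass on $y$. Since $s\le sw_{y'}\le1/k$ for all $y'$, we have $|su_\alpha|\le1$ at point masses. So $l_w$ takes values in $[0,1/2]$. The expected loss of $\alpha$ under $v$ is $(1-su_\alpha(v))/4$.

*The optimal actions.* At row $x$ and column $(z,i)$ we have $\xi_1=j+\frac12x_{z,i}$, where $j=z_1-w_1$, and $\xi_y=z_y-w_y$ for $y\ge2$. The number $\theta=\max(u_0,u_2,\dots,u_D)$, and an action attaining it, depend only on the column. If $z_y=w_y$ for all $y\ge2$, then $\theta=-\frac12$. Otherwise some $\xi_y$ with $y\ge2$ is at least 1, or their sum is at most $-1$, and so $\theta\in\{\frac12,\frac32,\dots\}$. There are three cases.

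- If $j\ne0$, the better of the actions $\pm$ is the sign of $j$, and its score is $|j|-\frac12$ or $|j|+\frac12$. The half-integer $\theta$ cannot lie strictly between these values. So one action is optimal for every row.
- If $j=0$ and $z\ne w$, then $\theta\ge\frac12=|\xi_1|$. Again one action is optimal for every row.
- If $z=w$, the action $x_{w,i}$ has score $\frac12$ and every other action has score $-\frac12$.

For $k=2$ the action 0 is never optimal and can be deleted.

*Part 1.* Cluster the rows by $(x_{w,1},\dots,x_{w,b})$. Give each column $(w,i)$ its own cluster, and group the other columns by their optimal action. This attains the Bayes loss of $l_w$. It uses $2^b\le m$ row clusters and at most $b+k+1\le m$ column clusters.

*Part 2.* Let $q$ be any co-clustering, and let $e_{w,i}$ be the least error probability of guessing $x_{w,i}$ from $C_1$. Given the column $(w,i)$, the variable $C_2$ is independent of $(X_1,C_1)$. So the chosen action differs from $x_{w,i}$ with probability at least $e_{w,i}$, and each such error costs $s/4$.

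The excess over the Bayes loss is nonnegative in every column. Therefore the total excess for $l_w$ is at least

$$\frac{s}{4g^Db}\sum_ie_{w,i}=\frac1{4kg^k}\cdot\frac1b\sum_ie_{w,i}.$$

If this is at most $\varepsilon\le1/(16kg^k)$ for every $w$, the average of all the $e_{w,i}$ is at most $1/4$. Now (9) gives $\bar I(X_1;C_1)\ge g^Db/8$. ∎

The proof is unchanged if all rows, or all columns, are repeated the same number of times.

## 4. Applications

### 4.1 What the PAC-Bayesian Bound Can Certify

Consider an $n\times n$ matrix and $N$ independent observations. Seldin and Tishby (2010, Theorem 7 and equation (33) of the manuscript) prove the following for each loss with values in $[0,1]$. With probability at least $1-\delta$, for all $q$ with $m_1\times m_2$ clusters and all assignments of actions to cells, the expected loss $L$ and the empirical loss $\hat L$ satisfy

$$L\le\hat L+\sqrt{\frac{n\bar I(q)+K}{2N}},\qquad K=(m_1+m_2)\ln n+m_1m_2\ln a+\tfrac12\ln(4N)-\ln\delta. \tag{10}$$

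The bound holds for all $m_1,m_2$ simultaneously. They state it with actions equal to labels, but the actions enter the proof only through the number $a^{m_1m_2}$ of assignments.

Let $U_l(q)$ be the right-hand side of (10), minimized over assignments. The excess loss that the bound certifies for $q$ on all tasks with $a$ actions is

$$\Gamma(q)=\sup_l\big[U_l(q)-L_l(\mathcal H_m)\big].$$

Let $N=\kappa n$ for an integer $\kappa\ge1$. For one known task, the best member of $\mathcal H_m$ is certified to within $\sqrt{(\ln m)/\kappa}+o(1)$ as $n\to\infty$.

**Theorem 8** *Fix $k\ge2$, $a\ge k+1$, $m\ge2k+2$ and $\delta\in(0,1)$. The following hold for every $\kappa$, with constants depending only on $k,a,m$.*

1. *For all large $n$ and every $p$ there is a $q$ such that, with probability at least $1-\delta$, $\Gamma(q)=O(\kappa^{-k/(3k-1)}\ln^3(e\kappa))$.*
2. *For infinitely many $n$ there is a $p$ such that, with probability at least $1-\delta$, every $q$ has $\Gamma(q)=\Omega(\kappa^{-k/(3k-1)})$.*

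**Proof** Put $\varepsilon=\kappa^{-k/(3k-1)}$, so that $\sqrt{\varepsilon^{-(1-1/k)}/\kappa}=\varepsilon$.

For part 1, take the join $q$ of $T$ members of $\mathcal H_m$ given by Theorem 4. Its number of cells is bounded independently of $n$ and $p$. Hence $K/N\to0$. Also, the empirical law of $(C_1,C_2,Y)$ converges in probability to the true law, uniformly in $p$. So $\hat L-L\to0$ uniformly over tasks and assignments. It follows that $\Gamma(q)\le\varepsilon+\sqrt{T\ln m/\kappa}+o(1)$, as required.

For part 2, use Theorem 5 with accuracy $\varepsilon/(16k)$, and repeat rows and columns to obtain an $n\times n$ matrix. Apply (10) to each of the losses $2l_w$ with confidence parameter $\delta/g^D$. This adds $\ln g^D\le\ln n\le K$ to the numerator. So, with probability at least $1-\delta$, the difference $L-\hat L$ for every $l_w$ is at most $1/\sqrt2$ times the square root in (10). On that event, for all $q$ and $w$,

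$$U_{l_w}(q)\ge L_{l_w}(q)+\tfrac14\sqrt{\bar I(q)/(2\kappa)}.$$

Each $L_{l_w}(\mathcal H_m)$ is the Bayes loss. By Theorem 5, either some $L_{l_w}(q)$ exceeds it by more than $\varepsilon/(16k)$, or $\bar I(q)=\Omega(\varepsilon^{-(1-1/k)})$. In both cases $\Gamma(q)=\Omega(\varepsilon)$. ∎

Theorem 8 concerns the certificate (10). It is not a lower bound on the sample complexity of arbitrary learners.

### 4.2 The Logarithmic Loss as a Substitute for the Task

When the task is unknown, it is tempting to maximize

$$\beta I(Y;C_1,C_2)-\bar I(q). \tag{11}$$

This is the information bottleneck objective for a matrix, and the population form of the description length criterion of Seldin et al. (2007). Call $q$ *$\beta$-optimal* if its value is within 1 of the supremum.

The criterion does produce universal co-clusterings. Take $\beta=(I+1)/(2\varepsilon^2)$ and any $h$ with $\bar I(h)\le I$. Joining $h$ to a $\beta$-optimal $q$ can increase the information about $Y$ by at most $2\varepsilon^2$. By Pinsker's inequality, it then improves no task by more than $\varepsilon$. Comparison with the trivial co-clustering gives $\bar I(q)\le\beta\ln k+1$, which is of order $\varepsilon^{-2}$. The next theorem shows that this order is really incurred, although $O(\varepsilon^{-1/2})$ suffices for binary labels.

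**Theorem 9** *For every sufficiently small $\varepsilon$ there is a distribution with binary labels and uniform row and column marginals with the following properties. A hard co-clustering with $\bar I\le20$ attains the Bayes zero-one loss. For every $\beta>0$, every $\beta$-optimal $q$ that is within $\varepsilon$ of this loss has $\bar I(q)=\Omega(\varepsilon^{-2})$.*

The proof is in appendix B.

## 5. Related Work

The closest work is on omniprediction, introduced by Gopalan et al. (2022). Their construction goes through multicalibration (Hébert-Johnson et al., 2018). It uses an increment argument of the kind found in weak regularity lemmas (Frieze and Kannan, 1999; Tao, 2006). For our question, that argument selects $O(\varepsilon^{-2})$ hypotheses. For binary labels, Gibbs and Tibshirani (2025) combine one hypothesis for each of $O(1/\varepsilon)$ thresholds, and leave multivariate targets open. To our knowledge these were the best earlier bounds on the number of hypotheses for general classes. Theorem 4 is sublinear in $1/\varepsilon$ for all fixed $k$ and $a$.

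Other measures of cost behave differently. Hu et al. (2026a) obtain sample complexity about $\varepsilon^{-(k+1)}$ for multiclass omniprediction. Bateni et al. (2026) count the linear scores that an omnipredictor must keep against linear comparators, and that number need not grow with $1/\varepsilon$. Representations that serve many *targets* are studied by Uzan and Weinberger (2024) and Hu et al. (2026b). In our setting the target is fixed and only the loss varies.

Several ingredients of the proofs are borrowed:

- The maximum determinant basis is the barycentric spanner of Awerbuch and Kleinberg (2008).
- Sampling after bounding each term relative to the sum is sensitivity sampling (Langberg and Schulman, 2010).
- The passage from Lemma 7 to a covering list follows Clarkson (1995) and the inference dimension argument of Kane et al. (2017).
- Inequality (9) is the usual argument for the index function in one-way communication.
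- Appendix A combines the threshold representation of binary losses (Schervish, 1989) with polygonal approximation of a convex function (Rote, 1992).

## 6. Discussion and Future Work

A co-clustering can be made independent of the loss, but not at the information cost of a known loss. For a fixed number of actions exceeding the number of labels, the overhead is $\varepsilon^{-(1-1/k)}$ up to logarithms. This gives a quantitative form to the warning of Seldin and Tishby, in the mild situation where the distribution of the labels is known and only their use is not.

Three questions remain open.

1. For $k\ge3$ we have not determined the exponent when there are only $k$ actions, as in the original formulation. Applying Theorem 5 to $k-1$ of the labels places it between $1-1/(k-1)$ and $1-1/k$. For five-star ratings it thus lies between $3/4$ and $4/5$, and it equals $4/5$ once a sixth action is allowed.
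2. We do not know whether the factor $a$ and the logarithms in Theorem 4 are needed for $k\ge3$.
3. Theorem 4 is an existence statement. Theorem 9 shows that the logarithmic loss does not attain it, and an efficient algorithm that does would be of interest.

## Appendix A. Proof of Theorem 4 for Binary Labels

For $t\in[0,1]$ let $G_h(t)=\mathbb E(\eta_h-t)_+$ and $G(t)=\sup_{h\in\mathcal H}G_h(t)$. Each $G_h$ is convex, with slopes in $[-1,0]$. For every $t$ choose $h_t\in\mathcal H$ and an affine function $\lambda_t\le G_{h_t}$, of slope $\sigma_t\in[-1,0]$, such that $\lambda_t(t)\ge G(t)-\varepsilon/8$.

Cut $[-1,1]$ into $\lceil2/\sqrt\varepsilon\rceil$ intervals of length at most $\sqrt\varepsilon$. Group the points $t$ by the interval containing $t+\sigma_t$, and select one point from each nonempty group. Let $q$ be the join of the corresponding co-clusterings.

If $t'$ is the point selected from the group of $t$, then

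$$[\lambda_t(t)-\lambda_{t'}(t)]+[\lambda_{t'}(t')-\lambda_t(t')]=(\sigma_t-\sigma_{t'})(t-t')\le\tfrac14(t+\sigma_t-t'-\sigma_{t'})^2\le\varepsilon/4.$$

The second bracket is at least $-\varepsilon/8$. Together with Jensen's inequality this gives

$$G_q(t)\ge G_{h_{t'}}(t)\ge\lambda_{t'}(t)\ge\lambda_t(t)-3\varepsilon/8\ge G(t)-\varepsilon/2.$$

For any task, $\phi_l$ is convex and piecewise linear, with slopes in $[-1,1]$. On $[0,1]$ it is therefore an affine function plus $\sum_iw_i(v-t_i)_+$, with $w_i\ge0$ and $\sum_iw_i\le2$. The affine part has the same expectation for all co-clusterings. Hence $L_l(q)\le L_l(h)+\varepsilon$ for every $h\in\mathcal H$. ∎

## Appendix B. Proof of Theorem 9

Let $R=\lfloor c/\varepsilon^2\rfloor$, for a small absolute constant $c$ chosen below. A row is a pair $(x,x')\in\{\pm1\}^{24}\times\{\pm1\}^R$. There are two kinds of columns, each with $24R$ members.

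- The first kind has $R$ copies of each $i\in[24]$, with $p(Y=1)=\frac12+4\varepsilon x_i$.
- The second kind has 24 copies of each $i\in[R]$, with $p(Y=1)=\frac14+\frac14x'_i$.

Row and column are independent and uniform. Predicting label 2 is optimal on every column of the second kind. So the Bayes zero-one loss is attained by clustering the rows by $x$ and using 25 column clusters. The information is at most $24\ln2+\ln25<20$.

Let $q$ be $\beta$-optimal and within $\varepsilon$ of the Bayes loss. A wrong guess of $x_i$ costs $8\varepsilon$, and the first kind has probability $1/2$. So the average error of guessing $x_i$ from $C_1$ is at most $1/4$, and (9) gives $I(x;C_1)\ge3$.

We first show that $\beta$ is large. Modify $q$ by feeding the row encoder an independent copy of $x$ in place of $x$, and by appending the kind of the column to $C_2$. The row information drops by $I(x;C_1|x')\ge I(x;C_1)\ge3$. The column information grows by at most $\ln2$.

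On columns of the second kind, the joint law of the label and the clusters is unchanged. On columns of the first kind, the entire entry carries at most $\ln2-H_b(\frac12+4\varepsilon)\le64\varepsilon^2$ nats about $Y$. Conditioning on the kind shows that $I(Y;C_1,C_2)$ drops by at most $32\varepsilon^2$. Thus $\beta$-optimality gives $3-\ln2-32\beta\varepsilon^2\le1$, and so $\beta\ge1/(32\varepsilon^2)$.

Next compare $q$ with the partition into single rows and columns, whose information is $O(R)$. This gives

$$I(Y;X_1,X_2)-I(Y;C_1,C_2)\le O(R)/\beta=O(c).$$

By data processing, the left-hand side is at least $I(Y;X_1|X_2)-I(Y;C_1|X_2)$. Every column contributes a nonnegative amount to this difference. A column $i$ of the second kind contributes at least

$$H_b(\tfrac14)-\tfrac12\ln2-I(x'_i;C_1)\ge\tfrac15-I(x'_i;C_1).$$

Since $\sum_iI(x'_i;C_1)\le\bar I(q)$, averaging over the columns gives $\frac12\big(\frac15-\bar I(q)/R\big)\le O(c)$. For small enough $c$ this yields $\bar I(q)\ge R/10$. ∎
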